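# A Short Proof of the Error Guarantee for the Approximation Version of Benson's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Ehrgott modified Benson's algorithm so that it solves a multiobjective linear programme with a nonempty compact feasible set up to a tolerance $\epsilon$. Their main theorem says that the nondominated points of the resulting inner approximation are weakly $\varepsilon$-nondominated, where $\varepsilon=(\epsilon,\dots,\epsilon)$. We derive this theorem from the steps of the algorithm by averaging one componentwise inequality. The averaging device is known. Applied directly to a point that would violate the theorem, it replaces all the arguments about faces, boundary crossings and hypercubes in the original proof. It also shows that the word "weakly" can be deleted. An example with two objectives shows that the constant cannot be reduced in general.

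**Keywords:** Multiobjective linear programming, Benson's algorithm, inner approximation, $\varepsilon$-nondominated point.

## 1 Outline

Section 2 fixes the notation and recalls the algorithm of Shao and Ehrgott (2007), with an example. In Section 3 we prove their main result (their Theorem 5) in a slightly stronger form. The only fact quoted in that proof is that a polytope is the convex hull of its vertices. Two supplements, on the constant and on termination, follow the proof and are not used in it. Section 4 compares the proof with earlier work and credits its ingredients, and Section 5 concludes.

## 2 Multiobjective Linear Programmes and the Approximation Algorithm

For $y,z\in\mathbb{R}^p$ we write $y\leqq z$ if $y_j\leqq z_j$ for all $j$, and $y<z$ if $y_j<z_j$ for all $j$. The notation $y\le z$ means $y\leqq z$ and $y\ne z$. We let $e=(1,\dots,1)\in\mathbb{R}^p$, and $\|\cdot\|$ is the Euclidean norm.

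Given $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $C\in\mathbb{R}^{p\times n}$, the problem is

$$\min\{Cx : x\in X\},\qquad X=\{x\in\mathbb{R}^n: Ax\geqq b\}, \tag{1}$$

where $X$ is nonempty and compact. Fix $\hat y$ with $Cx<\hat y$ for all $x\in X$. Following Benson (1998), put

$$Y'=\{y\in\mathbb{R}^p : Cx\leqq y\leqq\hat y\ \text{ for some } x\in X\}.$$

This set is a projection of a polytope in the variables $(x,y)$, so it is a polytope. Every $y$ with $Cx<y<\hat y$ for some $x\in X$ is an interior point of it.

**Definition 1 (Loridan (1984))** *Let $Z\subseteq\mathbb{R}^p$ and $\varepsilon\in\mathbb{R}^p$ with $\varepsilon\geqq0$. A point $z\in Z$ is*

1. *an $\varepsilon$-nondominated point of $Z$ if no $y\in Z$ satisfies $y\le z-\varepsilon$;*
2. *a weakly $\varepsilon$-nondominated point of $Z$ if no $y\in Z$ satisfies $y<z-\varepsilon$.*

*For $\varepsilon=0$ these points are called nondominated and weakly nondominated, respectively.*

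The first property implies the second.

The algorithm encloses $Y'$ in shrinking polytopes $S^k$, with vertex sets $V(S^k)$. Its cuts come from the dual pair of linear programmes

$$\begin{array}{ll}
\mathrm{P}(y) & \min\{t : Ax\geqq b,\ Cx-te\leqq y\},\\
\mathrm{D}(y) & \max\{b^Tu-y^Tw : A^Tu=C^Tw,\ e^Tw=1,\ u\geqq 0,\ w\geqq0\}.
\end{array}$$

**Algorithm 1 (Shao and Ehrgott (2007), with tolerance $\epsilon\geqq0$)**

**Initialization.** Pick $\bar p\in\operatorname{int}Y'$. Let $\beta=\min\{e^TCx:x\in X\}$ and let $S^0$ be the simplex $\{y: y\leqq\hat y,\ e^Ty\geqq\beta\}$, which contains $Y'$. Put $O=I=\emptyset$ and $k=0$.

**Step $k1$.** If $V(S^k)\subseteq Y'\cup O$, go to Step $k5$. If not, pick $y^k\in V(S^k)\setminus(Y'\cup O)$.

**Step $k2$.** Let $q^k$ be the boundary point of $Y'$ on the segment from $y^k$ to $\bar p$.

**Step $k3$.** If $\|q^k-y^k\|\leqq\epsilon$, put $y^k$ into $O$ and $q^k$ into $I$, and return to Step $k1$. If not, take an optimal solution $(u,w)$ of $\mathrm{D}(q^k)$ and make the cut $S^{k+1}=S^k\cap\{y:w^Ty\geqq b^Tu\}$.

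**Step $k4$.** Compute $V(S^{k+1})$, increase $k$ by one and return to Step $k1$.

**Step $k5$.** Put $K=k$ and stop. The outer approximation is $S^K$ and the inner approximation is
$$Y'^i=\operatorname{conv}\big((V(S^K)\setminus O)\cup I\big).$$

**Example 1** Let $C$ be the $2\times2$ identity matrix and $X=\{x: x_1+2x_2\geqq4,\ x_1\leqq4,\ x_2\leqq2\}$. Take $\epsilon=1$, $\bar p=(2,3)$ and $\hat y=(M,4)$ with $M>8$. Then
$$Y'=\{y: 0\leqq y\leqq\hat y,\ y_1+2y_2\geqq4\},$$
and $S^0$ has the vertices $(M,4)$, $(-2,4)$ and $(M,2-M)$.

For the last two vertices, Step $k2$ gives $(0,\frac72)$ and $(5-\frac{9}{M+1},0)$. Both distances exceed $1$, and both points lie in the relative interior of an edge of $Y'$. The cuts are therefore $y_1\geqq0$ and $y_2\geqq0$.

The only vertex of $S^2$ outside $Y'$ is $(2,0)$. Its boundary point is $(2,1)$, at distance $1$, so no further cut is made and
$$Y'^i=\operatorname{conv}\{(M,4),(0,4),(0,2),(2,1),(M,0)\}.$$
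The nondominated points of $Y'^i$ form the segments from $(0,2)$ to $(2,1)$ and from $(2,1)$ to $(M,0)$.

## 3 Proof of the Error Guarantee

**Theorem 1** *Let $Y'^i$ be the inner approximation returned by any run of Algorithm 1 on problem (1), and let $\varepsilon=\epsilon e$. Then every nondominated point of $Y'^i$ is an $\varepsilon$-nondominated point of $Y'$. In particular, it is weakly $\varepsilon$-nondominated.*

**Proof:** We have $Y'^i\subseteq Y'$, because the convex set $Y'$ contains $V(S^K)\setminus O$ and $I$. We also have $Y'\subseteq S^k$ for every $k$. Indeed, no cut removes a point of $Y'$, because $y\geqq Cx$ with $x\in X$ gives $w^Ty\geqq w^TCx=u^TAx\geqq u^Tb$.

For $v\in V(S^K)$, let $q(v)$ be the point that entered $I$ together with $v$ if $v\in O$, and let $q(v)=v$ otherwise. Then $q(v)\in Y'^i$ and $\|q(v)-v\|\leqq\epsilon$, so $q(v)\leqq v+\varepsilon$.

Now suppose that $z\in Y'^i$ and $y\in Y'$ satisfy $y\le z-\varepsilon$. Write $y=\sum_v\lambda_v v$ as a convex combination of the vertices of $S^K$. Then

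$$\sum_v\lambda_v\,q(v)\ \leqq\ y+\varepsilon\ \le\ z. \tag{2}$$

The left-hand side belongs to $Y'^i$, so $z$ is not a nondominated point of $Y'^i$. □

The last sentence of Theorem 1 is Theorem 5 of Shao and Ehrgott (2007). Reading $<$ for $\le$ in the last paragraph of the proof shows that their conclusion also holds for every *weakly* nondominated point of $Y'^i$.

The vector $\epsilon e$ cannot in general be replaced by $c\epsilon e$ with a constant $0\leqq c<1$, even in the weak statement.

**Example 2** In Example 1, where $\epsilon=1$, the point $z=(5,\,1-\frac{3}{M-2})$ is a nondominated point of $Y'^i$, and $y=(4,0)$ belongs to $Y'$. For any $c<1$ we have $y<z-ce$ once $M$ is large enough.

Theorem 1 concerns the output of the algorithm. For completeness we check that there always is one. This is the usual finiteness argument for Benson's algorithm; see Benson (1998) and Hamel *et al.* (2014, Theorem 4.5).

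**Proposition 1** *In Algorithm 1 the programme $\mathrm{D}(q^k)$ always has an optimal solution, and Step $k5$ is reached after finitely many steps.*

**Proof:** The inclusion $Y'\subseteq S^k$ was shown above without using termination. The point $q^k$ lies strictly between $y^k\in S^k$ and $\bar p\in\operatorname{int}S^k$. Hence $q^k\in\operatorname{int}S^k$, and in particular $q^k<\hat y$.

In $\mathrm{P}(q^k)$ the value $t=0$ is feasible. A feasible $t<0$ would give $Cx<q^k<\hat y$ for some $x\in X$, which is impossible for a boundary point of $Y'$. By linear programming duality, $\mathrm{D}(q^k)$ has an optimal solution, with value $0$.

The hyperplane of a cut therefore meets $Y'$ in a face containing $q^k$. This face contains no $q^j$ with $j>k$, since $q^j\in\operatorname{int}S^j$. So different cuts give different faces of $Y'$, and there are finitely many cuts. While $k$ stays fixed, each pass through Step $k3$ puts a new element of the finite set $V(S^k)$ into $O$. □

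## 4 Comparison with Earlier Proofs

Shao and Ehrgott (2007) reach their theorem in three stages.

1. Their Theorem 4 lists relations between the two approximations, including a correspondence between their generating points.
2. Their Proposition 2 seeks, for each weakly nondominated point of $S^K$, a weakly nondominated point of $Y'^i$ within distance $\epsilon$. It transfers a convex combination from the vertices of a face to their partners. If the result is not weakly nondominated, it is then moved along a line to the boundary of $Y'^i$.
3. For a hypothetical pair $y<z-\varepsilon$, they pass to a nondominated point of $S^K$ below $y$. They then use the hypercube spanned by $y$ and $z$, and a chain of distance estimates, to contradict Proposition 2.

The transfer of convex combinations in (2) comes from their second stage. What we observe is that the transferred point need not be nondominated, or even lie on the boundary. It only has to belong to $Y'^i$ and dominate $z$. One can therefore transfer $y$ itself, and the rest of the second stage and the whole third stage disappear.

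This also avoids a delicate step. The chain in the third stage uses that no nondominated point of $Y'^i$ is closer to $y$ than $z$ is. That does not follow merely from the box spanned by $y$ and $z$ meeting $Y'^i$ only in $z$. In Example 2 with $M=12$, the points $y=(4,0)$ and $z=(5,0.7)$ have this box property, but the nondominated point $(4,0.8)$ is closer to $y$.

Ehrgott *et al.* (2011) extend the algorithm to convex problems. Later variants use different stopping tests and work with the unbounded upper image, which for (1) is $\{y: y\geqq Cx \text{ for some } x\in X\}$. Hamel *et al.* (2014, Remark 4.10) and Löhne *et al.* (2014, Theorem 4.9) express the guarantee as an inclusion of the upper image in a translate of the inner approximation. Dörfler *et al.* (2021, Proposition 3.5) obtain such an inclusion from a Hausdorff bound by means of halfspace representations.

The closest and shortest argument we know is that of Löhne *et al.* (2021, Proposition 5). For one of these variants, they write a point of the outer approximation as a convex combination of vertices plus a recession direction, and average componentwise inequalities as in (2). They conclude that a translate of the outer approximation lies in the upper image.

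These results concern other algorithms and do not state Theorem 1, but their method can be adapted to prove it, and we claim no novelty for the averaging. Compared with such an adaptation our saving is modest: the proof needs no upper image, no description of a recession cone and no intermediate inclusion between translated sets. The substantial saving is over the original proof.

## 5 Conclusion

The guarantee of Shao and Ehrgott follows from the single line (2), with the same hypotheses and the same constant, and with $\varepsilon$-nondominance in place of weak $\varepsilon$-nondominance. The algorithm enters only by supplying a polytope around $Y'$ and a convex subset of $Y'$ that contains, for each vertex $v$ of the polytope, a point $q(v)\leqq v+\varepsilon$.

## References

Benson, H. P. (1998). An outer approximation algorithm for generating all efficient extreme points in the outcome set of a multiple objective linear programming problem. *Journal of Global Optimization*, **13**, 1–24.

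Dörfler, D., Löhne, A., Schneider, C., and Weißing, B. (2021). A Benson-type algorithm for bounded convex vector optimization problems with vertex selection. *Optimization Methods and Software*, doi:10.1080/10556788.2021.1880579. arXiv:2006.15600.

Ehrgott, M., Shao, L., and Schöbel, A. (2011). An approximation algorithm for convex multi-objective programming problems. *Journal of Global Optimization*, **50**, 397–416. Cited as described by Löhne *et al.* (2014).

Hamel, A. H., Löhne, A., and Rudloff, B. (2014). Benson type algorithms for linear vector optimization and applications. *Journal of Global Optimization*, **59**, 811–836. arXiv:1302.2415.

Löhne, A., Rudloff, B., and Ulus, F. (2014). Primal and dual approximation algorithms for convex vector optimization problems. *Journal of Global Optimization*, **60**, 713–736. arXiv:1308.6809.

Löhne, A., Zhao, F., and Shao, L. (2021). On the approximation error for approximating convex bodies using multiobjective optimization. arXiv:2103.06613.

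Loridan, P. (1984). ε-solutions in vector minimization problems. *Journal of Optimization Theory and Applications*, **43**, 265–276.

Shao, L. and Ehrgott, M. (2007). Approximately solving multiobjective linear programmes in objective space and an application in radiotherapy treatment planning. Preprint of January 16, 2007, to which our numbering and comments refer. Published in *Mathematical Methods of Operations Research*, **68** (2008), 257–276.
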